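# OCCAM'S RAZOR WITH UNREADABLE HYPOTHESES

Claude

*Autonomous unpublished manuscript*

We show that, for classes closed under exceptions, a polynomial-time method of compressing samples yields a polynomial-time method of prediction, even when the compressed hypotheses cannot be evaluated. If the compressor is told the complexity of the target, the predictor uses an oracle for statistical zero knowledge (SZK). Under the quadratic residuosity assumption this oracle cannot be removed. We also show that, unless NP ⊆ SZK, Boolean formulas, circuits and finite automata have no Occam-algorithm under any encoding of hypotheses, provided the length bound is independent of the length of the observations, as in the original definition.

*Keywords:* Machine learning, Occam's Razor, instance compression, statistical zero knowledge

> "It is futile to do with more what can be done with fewer"
> William of Occam, *Summa Logicae*

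## 1. Introduction

A short explanation of the data is valued because predictions can be drawn from it. Blumer, Ehrenfeucht, Haussler and Warmuth [3] made this precise: an *Occam-algorithm*, which finds a short hypothesis consistent with a sample in polynomial time, is a learning algorithm. Their definitions do not require that hypotheses can be evaluated efficiently. That requirement appears only in a footnote.

If hypotheses may be encoded arbitrarily, learning becomes trivial, since the sample itself can serve as a name for the simplest function consistent with it. Compression does not become trivial. A small random subsample determines a hypothesis that is nearly right, but it will miss a rare exception, and an Occam-algorithm must account for every observation. Can an algorithm keep what matters in the data without being able to predict anything?

We answer this question for classes closed under exceptions. Saving two bits over the list of labels is enough for efficient prediction, whatever the output is supposed to mean. If the compressor is given a bound on the complexity of the target, the same saving is enough for prediction with an SZK oracle (Theorem 2.3). The distinction is real: under the quadratic residuosity assumption, some efficiently evaluable class can be compressed when the bound is given, yet cannot be predicted (Theorem 3.1).

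We then return to the question in [3] of whether Boolean functions and finite automata have Occam-algorithms. Negative answers are known when the hypothesis must be a DNF formula [1] or an automaton [5]. Hirahara [13] proved NP-hardness for programs and circuits within a subpolynomial factor, and cryptographic assumptions exclude all efficiently evaluable hypotheses [14]. We exclude all encodings, evaluable or not, unless NP ⊆ SZK (Theorem 4.3). This assumption is stronger than the P ≠ NP proposed in [3]. The theorem also does not cover hypotheses whose length may be an arbitrary polynomial in the length of the observations.

For evaluable hypotheses, the relation between compression and learning was studied by Board and Pitt [4], Schapire [18], and Helmbold and Warmuth [12]. The closest work on unreadable outputs concerns instance compression [8,11]. Our information argument adapts Drucker's proof [6] that compressing a conjunction or disjunction of instances leads to SZK.

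## 2. The Razor without a reader

An observation is a pair $(x,y)$ with $x\in\{0,1\}^v$ and $y\in\{0,1\}$. A sample consists of $m$ observations with the same $v$. For a class $H$ of Boolean functions, $H_{n,v}$ denotes its functions of $v$ variables and complexity at most $n$. Logarithms are binary.

The class is *predictable* if the following holds. Some algorithm, given $n$, $\varepsilon$, $\delta$ and independent observations of any $f\in H_{n,v}$ under any distribution, produces with probability at least $1-\delta$ a circuit of error at most $\varepsilon$, in time polynomial in $n$, $v$, $1/\varepsilon$ and $1/\delta$. When an oracle is present, both the algorithm and the circuit may query it.

The class is *closed under exceptions* if, for some polynomial $q$, changing one value of a function in $H_{n,v}$ gives a function in $H_{q(n,v),v}$. This weak form of the condition in [4] holds for formulas, circuits and automata.

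In the problem SD (statistical difference) we are given two sampling circuits. We must say whether their distributions have total variation distance at least $2/3$ or at most $1/3$. An *SD oracle* is any oracle that is right in these two cases. We use the following facts from [17].

- SD is complete for SZK. Moreover SZK ⊆ AM ∩ coAM, so NP ⊆ SZK would collapse the polynomial hierarchy.
- From two circuits at distance $\Delta$ one can construct two circuits at distance $\Delta^k$, in time polynomial in their size and $k$.

The first lemma is a known consequence of the hybrid argument and boosting (see [12,20]).

**2.1. Lemma.** *Let $M$ and $1/\gamma$ be polynomially bounded and efficiently computable from $n$ and $v$. Let $R$ be a randomized polynomial-time test, possibly with an oracle, that receives $1^n$ and $M$ observations. Suppose that for all $f\in H_{n,v}$ and all $x_1,\dots,x_M$, the probability that $R$ accepts the labels $f(x_i)$ exceeds by at least $\gamma$ the probability that it accepts uniformly random labels. Then $H$ is predictable with the same oracle.*

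**Proof.** To predict at $x$, insert $x$ at a random position $i$ among $M-1$ observations. Keep the true labels before position $i$, and use random labels from position $i$ on. Output the label assigned to $x$ if $R$ accepts, and its complement otherwise.

Let $p_i$ be the acceptance probability when the first $i$ labels are true and the rest are random. For a given $i$, the prediction is right with probability $1/2+p_i-p_{i-1}$. It is therefore right with probability at least $1/2+\gamma/M$ overall.

Fixing the observations and coins gives a circuit whose advantage is at least $\gamma/(2M)$ with probability at least $\gamma/M$. Repetition and testing give a weak learner for every distribution. Boosting [18] converts a weak learner into a predictor, using it only as a black box. □

A *reading* $\rho$ assigns, for each $v$, a function $\rho(w):\{0,1\}^v\to\{0,1\}$ to each binary string $w$. The reading need not be computable, and its functions need not belong to $H$.

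**2.2. Definition.** A *compressor* for $H$ is a polynomial-time algorithm $A$, together with a reading $\rho$, such that $\rho(A(S))$ is consistent with $S$ for every sample $S$ of a function in $H$. An *informed* compressor also receives $1^n$, and need only work on samples of functions of complexity at most $n$.

A compressor of either kind *saves two bits* if there is a polynomial $p$ such that its output has at most $m-2$ bits on samples from $H_{n,v}$ of size $m\ge p(n,v)$. We allow $A$ to toss coins, and to violate its guarantees on any given sample with probability at most $m^{-3}$.

An Occam-algorithm of [3] is a compressor with output length at most $n^cm^\alpha$, where $\alpha<1$. It saves two bits, and would still do so with an additional factor polynomial in $v$.

**2.3. Theorem.** *Let $H$ be closed under exceptions.*

(a) *If some compressor for $H$ saves two bits, then $H$ is predictable.*

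(b) *If some informed compressor for $H$ saves two bits, then $H$ is predictable with any SD oracle.*

**Proof.** In each case we construct a test for Lemma 2.1.

(a) Take $M=m=\max\{64,p(n,v)\}$. Reject a sample that gives two different labels to one point. Otherwise accept if the output of $A$ has at most $m-2$ bits. True labels are accepted with probability at least $1-m^{-3}$.

By closure under exceptions, every sample without contradictions is a sample of some function in $H$. Thus $A$ must produce a consistent hypothesis for it. There are fewer than $2^{m-1}$ short outputs, and each is consistent with only one labelling of the given points. Random labels are therefore accepted with probability at most $1/2+m^{-3}$.

(b) Here the length of the output tells us nothing, since it may be short on every input. We test instead whether the output depends on a single label.

Put $n'=\max\{n,q(n,v)\}$ and $m=\max\{64,p(n',v)\}$. Let $A'$ be $A$ run with bound $n'$, except that it returns the empty string if $A$ exceeds its time bound or outputs more than $m-2$ bits. Then $A'$ has fewer than $2^{m-1}$ possible outputs on arbitrary inputs.

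Let $C$ be a power of two with $6m\le C<12m$, and let $\eta=m^{-2}$. The test receives $M=mC$ observations. If their points are not distinct, it accepts exactly when the labels contain no contradiction. This gives advantage at least $1/2$, so assume that the points are distinct.

Arrange the observations in an array $W=((x_{ji},y_{ji}))$ with $m$ rows and $C$ columns. For $b\in\{0,1\}$, let $P^b_{ji}$ be the output distribution of $A'$ on the following random sample. Its $j$th observation is $(x_{ji},b)$, and every other observation is chosen uniformly and independently from the corresponding row.

The test chooses $(j,i)$ uniformly. It raises the distance between $P^0_{ji}$ and $P^1_{ji}$ to the power $2m^2$ and queries the oracle. Thus it accepts if the original distance is at least $1-2m^{-3}$, and rejects if that distance is at most $1-\eta$.

*True labels.* Every sample used in $P^b_{ji}$ is a sample of $f$, or of $f$ changed at $x_{ji}$. Both functions lie in $H_{n',v}$. So with probability at least $1-m^{-3}$ the output $w$ satisfies $\rho(w)(x_{ji})=b$. The two distributions are at distance at least $1-2m^{-3}$, and the test always accepts.

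*Random labels.* For a fixed array $W$, choose independent uniform column indices $i_1,\dots,i_m$. Let $Y$ be the output of $A'$ on the selected observations, and let $Q_W$ be its distribution. By independence, the mutual informations satisfy

$$\sum_j I(Y;i_j)\le I(Y;i_1,\dots,i_m)\le m-1 .$$

Let $D(W,j,i)$ be the Kullback–Leibler divergence of $P^{y_{ji}}_{ji}$ from $Q_W$. Its average over $i$ is $I(Y;i_j)$. Hence, for every $W$,

$$\mathrm E_{j,i}\,D(W,j,i)\le 1-1/m. \tag{1}$$

Let $W'$ be $W$ with $y_{ji}$ reversed. The pair $P^0_{ji},P^1_{ji}$ is the same for both arrays, and $Q_W$ and $Q_{W'}$ are at distance at most $1/C$.

Suppose that the pair is at distance greater than $1-\eta$. Then some set $T$ of outputs has probability greater than $1-\eta$ under label $y_{ji}$, while its complement has probability greater than $1-\eta$ under the other label. Writing $h_2$ for the binary entropy, the data processing inequality gives

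$$D(W,j,i)\ge(1-\eta)\log\frac1{Q_W(T)}-h_2(\eta),$$

$$D(W',j,i)\ge(1-\eta)\log\frac1{Q_{W'}(T^c)}-h_2(\eta).$$

The two probabilities in the denominators sum to at most $1+1/C$. Their product is thus at most $(1+1/C)^2/4$, and

$$\frac{D(W,j,i)+D(W',j,i)}2\ge(1-\eta)\bigl(1-\log(1+1/C)\bigr)-h_2(\eta)\ge1-\frac1{2m}.$$

The last step uses $\log(1+1/C)\le1/(4m)$, and $\eta+h_2(\eta)\le1/(4m)$ for $m\ge64$.

Let $\pi$ be the probability, over the random labels and $(j,i)$, that the distance exceeds $1-\eta$. Reversing $y_{ji}$ preserves both this event and the distribution of the labels. Since divergences are nonnegative, (1) gives

$$\pi\,(1-1/(2m))\le1-1/m .$$

Hence the test rejects with probability at least $1-\pi\ge1/(2m)$. □

**2.4. Corollary.** (i) *If some function is one-way against polynomial-time algorithms with an SD oracle, then no compressor for Boolean circuits, informed or not, saves two bits.*

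(ii) *Unconditionally, some class is polynomially learnable in the sense of [3], without the requirement of efficient evaluation, although no compressor for it, informed or not, saves two bits.*

**Proof.** (i) The test of Theorem 2.3(b) distinguishes any polynomial-time family of functions from a random function. The standard constructions of pseudorandom functions from one-way functions [21,22] use the adversary as a black box, so they remain secure against adversaries with the oracle. This is a contradiction.

(ii) Fix an SD oracle. By counting, some language $L$ has no polynomial-size circuits with gates for this oracle. Let $H$ consist of the restrictions of $L$ to each length, overridden on finite lists of observations. Encode each function by its length parameter and its list.

The learner copies the sample into a list. For a target of complexity $n$, this produces one of at most $2^n$ functions, according to which exceptions have been seen. So $O((n+\log(1/\delta))/\varepsilon)$ observations suffice, by Lemma 2.1 of [3].

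A compressor saving two bits would give, for every distribution on $\{0,1\}^v$, a polynomial-size oracle circuit agreeing with $L$ with probability at least $2/3$. By the minimax theorem and sampling, a majority of $O(v)$ such circuits would compute $L$ exactly on this length. This contradicts the choice of $L$. □

## 3. Compression without prediction

The *quadratic residuosity assumption* concerns a random product $N$ of two primes of equal length, both congruent to 3 modulo 4. It states that no randomized polynomial-time algorithm can tell, with nonnegligible advantage, whether a random element of Jacobi symbol 1 is a square modulo $N$.

We add exceptions to the class of residue functions used by Kearns and Valiant [14]. The compressor computes a syndrome that it cannot itself read, as in the compression of encrypted data [7].

**3.1. Theorem.** *There is a polynomial-time evaluable class, closed under exceptions, that has a deterministic informed compressor with output length $O(n^3)$. Under the quadratic residuosity assumption, this class is not predictable.*

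**Proof.** Points are pairs $(N',a)$ of $\ell$-bit integers. Let $N$ be an $\ell$-bit product of two distinct odd primes. Call $(N',a)$ *regular* if $N'=N$, $0<a<N$ and $\gcd(a,N)=1$. Let $\chi(a)$ be 1 if $a$ is a nonresidue modulo the smaller prime, and 0 otherwise. On units,

$$\chi(ab)=\chi(a)+\chi(b)\pmod 2.$$

Let $g_N$ equal $\chi(a)$ on regular points and 0 elsewhere. The class consists of the functions $g_N$ reversed on finite lists of points. A function is encoded by the two primes and the list, so $n\ge\ell$ and the list has at most $n$ entries. Evaluation takes polynomial time, and the class is closed under exceptions.

The compressor first removes repeated observations. A modulus other than $N$ occurs in positive observations only at exceptions. If no modulus occurs in more than $n$ positive observations, there are at most $2n$ positive observations altogether. The compressor then lists them, and the list is read as its characteristic function.

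Otherwise the modulus that occurs more than $n$ times is $N$. The compressor outputs $N$, $n$, and the at most $n$ positive observations that are not regular.

It remains to treat the regular observations $((N,a_i),y_i)$. View $a$ as a nonzero element of $\mathbb F_{2^\ell}$, and put

$$c(a)=(a,a^3,\dots,a^{2n-1})\in\{0,1\}^{n\ell}.$$

These vectors are the columns of a BCH parity check matrix, so any $2n$ or fewer are linearly independent. For each coordinate $j$, the compressor outputs

$$u_j=\prod_{i:\,c(a_i)_j=1}a_i \bmod N,\qquad \sigma_j=\sum_{i:\,c(a_i)_j=1}y_i \bmod 2 .$$

The total length is $O(n\ell^2)=O(n^3)$.

To read the output, factor $N$. The vector $(\chi(u_j)+\sigma_j)_j$ is the sum of the columns $c(a_i)$ for which $y_i\ne\chi(a_i)$. There are at most $n$ such columns, so their sum determines them. The function $g_N$, reversed at these points and at the listed ones, is consistent with the sample.

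Finally, let $N$ be as in the assumption. Without knowing its factors we can generate correctly labelled observations $((N,(-1)^yr^2\bmod N),y)$ from a random bit $y$ and a random unit $r$. Their points are uniform among the elements of Jacobi symbol 1. A predictor would therefore decide residuosity. □

Under the assumption, then, the oracle in Theorem 2.3(b) cannot be removed. By part (a), this class has no compressor saving two bits unless the compressor is told $n$.

## 4. Formulas, circuits and automata

We now give a lower bound under a worst-case assumption. It suffices to treat parities, where a parity of $k$ among $v$ variables has complexity $(k+1)\lceil\log(v+1)\rceil$.

We first need linear systems whose sparsest solutions are hard to approximate. Polynomial hardness factors for nearest codewords and closest vectors have recently been obtained; see Gao's account [9] of Song's reduction. We claim no novelty for the next lemma, and prove it in the form we need. Power sums and Hankel matrices are borrowed from that line of work, and the encoding by successive powers is from [16].

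**4.1. Lemma.** *Fix $\varepsilon>0$. Any sufficiently large system of quadratic equations over $\mathbb F_2$ can be transformed in polynomial time into a linear system $B\mu=\tau$ over $\mathbb F_2$, in $V$ unknowns, with the following properties. If the quadratic system is solvable, the linear system has a solution of weight at most $V^\varepsilon$. Otherwise it has no solution of weight at most $V^{1-\varepsilon}$.*

**Proof.** Let the variables be $w_1,\dots,w_N$. Put $w_0=1$, and write each equation as $\sum_{a,b}c_{ab}w_aw_b=0$.

For a large constant $t$, put $h=N^t$ and $T=h^t$. Let $F$ be a field of characteristic two and size $q$, where $2thN\le q<4thN$. Let $K=F(\theta)$ be an extension of degree $N$. Both fields can be constructed in polynomial time [19]. Interpolation gives elements $\omega_p\in K$ such that

$$Q(\theta)=\sum_{p\in F}\omega_pQ(p)$$

for every $Q\in F[X]$ of degree less than $q$. We use the convention $0^0=1$.

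The unknowns are bits $\mu_{ab}(p,u)$, for $0\le a,b\le N$, $p\in F$ and $u\in F^t$. For $e\in\{0,\dots,2h-2\}^t$, consider

$$\sum_{p,u}\mu_{ab}(p,u)\,\omega_p\,u_0^{e_0}\cdots u_{t-1}^{e_{t-1}} .$$

We require this sum to depend on $e$ only through $j=\sum_ie_ih^i$, and call it $s_{ab}(j)$. It is defined for $0\le j\le2T-2$. We further require $s_{00}(0)=1$ and, for $j<T$,

$$s_{ab}(2j)=s_{ab}(j)^2, \tag{2}$$

$$s_{ab}(j)=s_{ba}(j),\qquad s_{a0}(j+1)=\sum_{b=1}^N\theta^{b-1}s_{ab}(j),\qquad \sum_{a,b}c_{ab}s_{ab}(j)=0. \tag{3}$$

The last condition is imposed for each given equation. Squaring is linear over $\mathbb F_2$, so these conditions form a binary linear system of polynomial size.

Suppose that $w$ solves the quadratic system. Put $z=\sum_{b\ge1}w_b\theta^{b-1}$, and choose $Q_i\in F[X]$ of degree less than $N$ with $Q_i(\theta)=z^{h^i}$. Set $\mu_{ab}(p,u)=w_aw_b$ when $u=(Q_0(p),\dots,Q_{t-1}(p))$, and 0 otherwise. Since $\prod_iQ_i^{e_i}$ has degree less than $q$, we get $s_{ab}(j)=w_aw_bz^j$. All the conditions hold, and the weight is at most $(N+1)^2q$.

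Conversely, take a solution of weight at most $T/2$. Fix $a$ and $b$, write $s=s_{ab}$, and let $r$ be the weight of $\mu_{ab}$. Expanding $i$ and $j$ in base $h$ expresses the matrix $(s(i+j))_{i,j<T}$ as a sum of $r$ matrices of rank at most one. Its first $r+1$ columns are therefore dependent. So $s(0),\dots,s(T-1)$ begin an infinite linear recurrent sequence $s'$, whose characteristic polynomial $g=\sum_k g_kX^k$ has degree at most $r$.

Both $s'(2j)$ and $s'(j)^2$ satisfy the recurrence with polynomial $\sum_k g_k^2X^k$. By (2) they agree for $j<T/2$, and hence for all $j$.

Choose $k$ with $2^k\ge r$. The polynomial $g$ divides $\prod_\zeta(X^{2^k}-\zeta^{2^k})$, where $\zeta$ runs over its distinct roots in the algebraic closure of $K$. It follows that $s'(j)^{2^k}=s'(2^kj)$ is a linear combination of the sequences $\zeta^{2^kj}$. Taking roots gives $s'(j)=\sum_\zeta d_\zeta\zeta^j$. The identity $s'(2j)=s'(j)^2$ now forces $d_\zeta=d_\zeta^2$, so each $d_\zeta$ is 0 or 1.

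We thus have sets $Z_{ab}$, of total size at most $T/2$, with

$$s_{ab}(j)=\sum_{\zeta\in Z_{ab}}\zeta^j\qquad(j<T).$$

Since $s_{00}(0)=1$, we may choose $\zeta\in Z_{00}$. Let $W_{ab}$ be 1 if $\zeta\in Z_{ab}$, and 0 otherwise. By the nonsingularity of Vandermonde matrices, the relations (3) for $j\le T-2$ hold separately at each root. Hence $W$ is symmetric, and

$$\zeta W_{a0}=\sum_{b\ge1}\theta^{b-1}W_{ab},\qquad\sum_{a,b}c_{ab}W_{ab}=0 .$$

Put $w_b=W_{0b}$. The case $a=0$ gives $\zeta=\sum_{b\ge1}\theta^{b-1}w_b$. The independence of $1,\theta,\dots,\theta^{N-1}$ then gives $W_{ab}=w_aw_b$. So $w$ solves the quadratic system.

Finally, $V=(N+1)^2q^{t+1}=\Theta(N^{(t+1)^2+2})$, while the two weight bounds are $O(N^{t+3})$ and $N^{t^2}/2$. A sufficiently large $t$ gives the lemma. □

We next turn the linear system into a source of observations. We view it as a secret sharing scheme (compare [15]), and hide each share under a key of its own, following Hirahara [13].

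Let $\lambda=4\lceil\log V\rceil$, and fix keys $k=(k_1,\dots,k_V)$ with $k_i\in\mathbb F_2^\lambda$. To draw an observation from the distribution $D_k$, choose a uniform vector $r$ and uniform $c_1,\dots,c_V\in\mathbb F_2^\lambda$. Put

$$\sigma=B^{\mathsf T}r,\qquad y=\langle\tau,r\rangle,\qquad x=\bigl(c_i,\ \sigma_i+\langle k_i,c_i\rangle\bigr)_{i\le V}.$$

Thus $v=V(\lambda+1)$. If $B\mu=\tau$, then $y=\langle\sigma,\mu\rangle$. So a solution of weight at most $V^\varepsilon$ makes $y$ a parity of at most $(\lambda+1)V^\varepsilon$ bits of $x$. The opposite case is handled by a density argument from [10].

**4.2. Lemma.** *Suppose that $B\mu=\tau$ has no solution of weight at most $L=V^{1-\varepsilon}$, and that $V>100$. For every function $g:\{0,1\}^v\to\{0,1\}$, the fraction of keys $k$ with $\Pr_{D_k}[g(x)=y]\ge0.6$ is less than $2^{-L}$.*

**Proof.** Suppose otherwise, and let $k$ be uniform among these keys. Choose a set $I$ of indices and a value $a$ that maximize

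$$2^{\lambda|I|/2}\Pr[k_I=a].$$

The empty set gives 1, while $\Pr[k_I=a]\le2^{L-\lambda|I|}$. Hence $|I|\le2L/\lambda\le L$.

Condition on $k_I=a$. By maximality, for each $J$ disjoint from $I$, every value of $k_J$ now has probability at most $2^{-\lambda|J|/2}$. Define

$$b_J(c)=\mathrm E_k\,(-1)^{\sum_{i\in J}\langle k_i,c_i\rangle}.$$

The expectation of $b_J(c)^2$ over $c$ is the collision probability of $k_J$. Therefore

$$\mathrm E_c\sum_{J\ne\emptyset,\ J\cap I=\emptyset}b_J(c)^2\le(1+2^{-\lambda/2})^V-1\le2/V .$$

By Parseval's identity and the Cauchy–Schwarz inequality, $c$ and the bits $\langle k_i,c_i\rangle$ for $i\notin I$ are jointly within distance $V^{-1/2}$ of uniform. Up to this distance, $x$ depends on $r$ only through $\sigma_I$.

The vector $\tau$ is not in the span of the columns of $B$ indexed by $I$. So $y$ is uniform and independent of $\sigma_I$. Thus $g$ predicts $y$ with probability at most $1/2+V^{-1/2}<0.6$, contrary to the choice of the keys. □

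**4.3. Theorem.** *Let $c\ge1$ and $\alpha,\beta\ge0$, with $\alpha+\beta<1$. If parities have an informed compressor with output length at most $n^cv^\beta m^\alpha$, then NP ⊆ SZK. The same holds for Boolean formulas, Boolean circuits and deterministic finite automata, with the complexity of the target measured in the standard encoding.*

**Proof.** We reduce the solvability of quadratic equations over $\mathbb F_2$, which is NP-complete, to SD. Choose $\varepsilon>0$ with $c\varepsilon+\alpha+\beta<1-2\varepsilon$, and apply Lemma 4.1. Let $n=O(V^\varepsilon\log^2V)$ bound the complexity of the parities described above. Put

$$m=\lceil V^{1-2\varepsilon}\rceil,\qquad \ell=\lfloor m/20\rfloor-6 .$$

For large $V$ we have $n^cv^\beta m^\alpha\le\ell$ and $\ell+8\le V^{1-\varepsilon}$.

Choose uniform keys $k$, and run the compressor with bound $n$ on $m$ observations from $D_k$. Let $w$ be its output, replaced by the empty string if it exceeds $\ell$ bits or the time bound. Draw a further observation $(x,y)$ from $D_k$. The instance of SD is the pair of distributions

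$$(w,x,y)\qquad\text{and}\qquad(w,x,1-y).$$

Their distance is $2p^*-1$, where $p^*$ is the best probability of predicting $y$ by any function of $(w,x)$.

Suppose that the quadratic system is solvable. Then $D_k$ is labelled by a parity of complexity at most $n$. There are fewer than $2^{\ell+1}$ possible readings of $w$. By Lemma 2.1 of [3], the probability that one with error above $0.05$ is consistent with the sample is less than $2^{\ell+1}(0.95)^m<0.01$. So $\rho(w)(x)$ predicts $y$ with probability at least $0.9$, and the distance is at least $0.8$.

Suppose that the system is not solvable. The best predictor assigns a function $g_w$ to each string $w$. By Lemma 4.2, with probability at least

$$1-2^{\ell+1-V^{1-\varepsilon}}>0.99$$

over $k$, none of these functions is right with probability $0.6$ or more on $D_k$. Given $k$, the further observation is independent of $w$. Hence $p^*\le0.61$, and the distance is less than $1/3$. This proves the theorem for parities.

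A parity of $k$ variables has a formula with $O(k^2)$ leaves, which gives the result for formulas and circuits. For automata, precede each bit of $x$ by its index in binary. The new string has length $O(v\log v)$. An automaton with $O((k+1)\log v)$ states can recognize the relevant indices and keep the parity of their bits. The logarithmic factor in the length is absorbed by increasing $c$. □

The case $\beta=0$ is the length bound of [3]. Thus these classes have no Occam-algorithm unless the polynomial hierarchy collapses, however the hypotheses are encoded and even if $n$ is given.

For parities, the condition $\alpha+\beta<1$ is best possible. Gaussian elimination finds a consistent parity of at most $\min\{v,m\}$ variables. Its length is $O(nv^\beta m^{1-\beta})$ for every $\beta$ between 0 and 1.

## 5. Open problems

Does Theorem 2.3(b) have a converse? That is, does a class that is closed under exceptions and predictable with an SD oracle always have an informed compressor that saves two bits? Our example uses a homomorphism, which problems in SZK are not known to possess in general.

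For circuits, Corollary 2.4 allows any polynomial dependence on $v$ but needs a cryptographic assumption, while Theorem 4.3 needs only a worst-case assumption but restricts that dependence. Can the two be combined? By the converse to Occam's Razor in [18], this would base the unpredictability of circuits on a worst-case assumption, for which there are known obstacles [2].

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi, The complexity of properly learning simple concept classes, J. Comput. System Sci. 74 (2008) 16–34.

[2] B. Applebaum, B. Barak and D. Xiao, On basing lower-bounds for learning on worst-case assumptions, Proc. FOCS (2008).

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, Occam's Razor, Inform. Process. Lett. 24 (1987) 377–380.

[4] R. Board and L. Pitt, On the necessity of Occam algorithms, Theoret. Comput. Sci. 100 (1992) 157–184.

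[5] P. Chalermsook, B. Laekhanukit and D. Nanongkai, Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs, Proc. FOCS (2014).

[6] A. Drucker, New limits to classical and quantum instance compression, SIAM J. Comput. 44 (2015) 1443–1479.

[7] N. Fleischhacker, K.G. Larsen and M. Simkin, How to compress encrypted data, Proc. EUROCRYPT (2023).

[8] L. Fortnow and R. Santhanam, Infeasibility of instance compression and succinct PCPs for NP, J. Comput. System Sci. 77 (2011) 91–106.

[9] S. Gao, Mathematics and efficiency of Song's CVP hardness reduction, arXiv:2610.39211 (2026).

[10] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, Rectangles are nonnegative juntas, SIAM J. Comput. 45 (2016) 1835–1869.

[11] D. Harnik and M. Naor, On the compressibility of NP instances and cryptographic applications, SIAM J. Comput. 39 (2010) 1667–1713.

[12] D.P. Helmbold and M.K. Warmuth, On weak learning, J. Comput. System Sci. 50 (1995) 551–573.

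[13] S. Hirahara, NP-hardness of learning programs and partial MCSP, Proc. FOCS (2022).

[14] M. Kearns and L.G. Valiant, Cryptographic limitations on learning Boolean formulae and finite automata, J. ACM 41 (1994) 67–95.

[15] C. Koch, C. Strassle and L.-Y. Tan, Fast decision tree learning solves hard coding-theoretic problems, arXiv:2409.13096 (2024).

[16] F. Parvaresh and A. Vardy, Correcting errors beyond the Guruswami–Sudan radius in polynomial time, Proc. FOCS (2005).

[17] A. Sahai and S. Vadhan, A complete problem for statistical zero knowledge, J. ACM 50 (2003) 196–249.

[18] R.E. Schapire, The strength of weak learnability, Machine Learning 5 (1990) 197–227.

[19] V. Shoup, New algorithms for finding irreducible polynomials over finite fields, Math. Comp. 54 (1990) 435–447.

[20] S. Vadhan, On learning vs. refutation, Proc. COLT (2017).

[21] O. Goldreich, S. Goldwasser and S. Micali, How to construct random functions, J. ACM 33 (1986) 792–807.

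[22] J. Håstad, R. Impagliazzo, L.A. Levin and M. Luby, A pseudorandom generator from any one-way function, SIAM J. Comput. 28 (1999) 1364–1396.
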